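# On the number of membership functions needed to blend a continuous-valued OOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blended observable operator model (OOM) mixes the operators of a continuous-valued process from those of a discrete OOM, using finitely many membership functions. We ask which $m$-dimensional processes with densities arise in this way, and how many membership functions it takes to approximate the others. We characterize exact blending. It is always possible for $m\le 2$ and can fail for every $m\ge3$. Now allow a total variation error of $\varepsilon$ per time step. If $m\ge5$ is fixed and the discrete OOM may have any dimension, the worst-case number of membership functions has order exactly $\varepsilon^{-(m-2)}$. If the discrete OOM must have dimension at most $m$, then for every $m\ge3$ the exponent of $1/\varepsilon$ lies between $(m^2-m-2)/2$ and $(m^2-2)/2$.

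*key words:* observable operator models, membership functions, approximation of stochastic processes

**Zusammenfassung.** Wir charakterisieren die endlichdimensionalen Prozesse mit Dichten, die sich aus einem diskreten OOM mischen lassen. Um einen $m$-dimensionalen Prozess mit Fehler $\varepsilon$ pro Zeitschritt zu approximieren, braucht man für festes $m\ge5$ im ungünstigsten Fall größenordnungsmäßig $\varepsilon^{-(m-2)}$ Zugehörigkeitsfunktionen. Darf die Modelldimension nicht wachsen, so ist der Exponent quadratisch in $m$.

*Stichwörter:* OOMs, Zugehörigkeitsfunktionen, Approximation

## 1 Introduction

Jaeger [7] carried OOMs over from symbol processes to continuous-valued ones by *blending*: each of the uncountably many operators is a nonnegative combination of finitely many. His learning procedure presupposes that the data come from such a model, and its worst-case cost is a power of the number $n$ of membership functions. This report examines that presupposition. Is every finite-dimensional process blended? If not, how large must $n$ be to come close?

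We first fix notation. Let $I\subseteq\mathbb R^p$ be an interval. A *continuous-valued OOM* consists of an integrable family $(\tau_x)_{x\in I}$ of $m\times m$ matrices, a vector $w_0$ and a linear form $\mathbf 1$. We write $\tau_J=\int_J\tau_x\,dx$. We require that $\mathbf 1w_0=1$, that $\mathbf 1\tau_I=\mathbf 1$, and that the functions

$$p_T(x_1,\dots,x_T)=\mathbf 1\,\tau_{x_T}\cdots\tau_{x_1}w_0 \tag{1}$$

are nonnegative. They are then the densities of a process $Y$, and $P_T$ denotes the law of $(Y_1,\dots,Y_T)$. The *dimension* of $Y$ is the least possible $m$. In a minimal-dimensional OOM, the vectors $\tau_{J_k}\cdots\tau_{J_1}w_0$ span $\mathbb R^m$ and the forms $\mathbf 1\tau_{J_k}\cdots\tau_{J_1}$ span its dual. We change bases freely, so $\mathbf 1$ need not be the all-ones row.

Let $(\tau_a)_{a\in E}$ be the operators of a discrete OOM [8] for a process $X$ with $n=|E|$ symbols. Let $(\nu_a)_{a\in E}$ be probability densities on $I$, the *membership functions*. The *blended* OOM has the operators

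$$\tau_x=\sum_{a\in E}\nu_a(x)\,\tau_a. \tag{2}$$

Multiplying out shows that its densities are

$$q_T(x_1,\dots,x_T)=\sum_{a_1,\dots,a_T}P(a_1\dots a_T)\,\nu_{a_1}(x_1)\cdots\nu_{a_T}(x_T). \tag{3}$$

Formula (3) makes sense for any $E$-valued process $X$. We call $X$ the *source* and the process (3) its *output*, with laws $Q_T$. The dimension of a source is the rank of its Hankel matrix $(P(\bar a\bar b))_{\bar a,\bar b}$, and it may be infinite. The blended processes are the outputs of finite-dimensional sources.

**Definition 1** *Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. A process with laws $Q_T$ is an $\varepsilon$-approximation of $Y$ if $\|P_T-Q_T\|\le\varepsilon T$ for all $T$. For $m\le M\le\infty$, let $n_M(m,\varepsilon)$ be the least $n$ such that every process of dimension at most $m$ has an $\varepsilon$-approximation blended via at most $n$ membership functions from a discrete OOM of dimension at most $M$.*

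The membership functions may be tailored to $Y$, and the approximation need not be stationary. Throughout, $0<\varepsilon<1$, and $c,C$ are positive constants that depend only on $m$. The main results are

$$c\,\varepsilon^{-(m-2)}\le n_\infty(m,\varepsilon)\le C\,\varepsilon^{-(m-2)}\qquad(m\ge5), \tag{4}$$

$$c\,\varepsilon^{-(m^2-m-2)/2}\le n_m(m,\varepsilon)\le C\,\varepsilon^{-(m^2-2)/2}\qquad(m\ge3). \tag{5}$$

The lower bound in (4) holds even against sources of infinite dimension. We also prove a lower bound for every intermediate $M$.

The closest earlier work compares OOMs with hidden Markov models (HMMs). Heller [6] characterized HMMs by an invariant polyhedral cone of states. Rotations that preserve no such cone give OOMs without an HMM. Examples are the process of Fox and Rubin [4], Jaeger's probability clock [8] and the process of Monràs and Winter [10]. Fanizza, Lumbreras and Winter [3] made the separation quantitative. For the worst rotation angle, exact HMMs of their qubit process with noise level $\varepsilon$ need at least of order $\varepsilon^{-1/2}$ states. They leave approximate realization open.

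These results count hidden states. They do not bound the number of membership functions from below, because a source need not be an HMM. The probability clock, for instance, has no HMM, and yet [7] blends it with two membership functions. We know of no earlier bounds on $n_M$.

## 2 Exact blending

The learning procedure of [7] assumes more than (2). It needs linearly independent membership functions, so that its transfer function can be inverted. The first result shows that this assumption excludes no blended process. It also shows that sources of larger dimension add no new finite-dimensional process.

**Proposition 1** *Let $Y$ have dimension $m$, with minimal-dimensional OOM $(\tau_x),w_0$. The following are equivalent.*

*(a) $Y$ is the output of some source with finitely many symbols.*

*(b) $Y$ is blended.*

*(c) $Y$ is blended via linearly independent membership functions from an $m$-dimensional discrete OOM, which is stationary if $Y$ is.*

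*(d) There are finitely many matrices $\sigma_a$ such that almost every $\tau_x$ is a nonnegative combination of them, and*

$$\mathbf 1\,\sigma_{a_T}\cdots\sigma_{a_1}w_0\ge0\quad\text{for all words } a_1\dots a_T. \tag{6}$$

All proofs are collected in the Appendix. Condition (d) is a counterpart of Heller's criterion, with a polyhedral cone of operators in the place of a polyhedral cone of states. The passage from (a) to (c) may increase the number of symbols.

## 3 Approximate blending

Every finite-dimensional process can be approximated by blended ones. One may discretize either the states or the operators.

**Proposition 2** *Let $Y$ have dimension $m\ge2$. There is a blended OOM with*

$$q_T\ge(1-\varepsilon)^T\,p_T\quad\text{almost everywhere, for all }T, \tag{7}$$

*and it can be chosen in either of two ways.*

1. *The source is an HMM with $N\le C\varepsilon^{-(m-2)/2}$ states, emitting on its transitions, and $n\le N^2$.*
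2. *The source has dimension at most $m$, and $n\le C\varepsilon^{-(m^2-2)/2}$.*

*Every process of dimension at most $2$ is blended exactly.*

Inequality (7) implies $\|P_T-Q_T\|\le\varepsilon T$. It also bounds the relative entropy by $\mathrm{KL}(P_T\|Q_T)\le-T\ln(1-\varepsilon)$.

Both constructions are short applications of classical polytope approximation [2]. The first looks wasteful. It gives each transition its own membership function, and it makes no use of sources beyond HMMs. We show next that for $m\ge5$ it is nevertheless optimal in the worst case, up to a constant factor.

## 4 Processes that are hard to blend

Our examples have observations in a compact metric space with a finite reference measure, which may be normalized to a probability measure. To obtain observations in $[0,1]$, take a Borel map $\xi$ that carries Lebesgue measure to the reference measure, and use the operators $\tau_{\xi(x)}$. Approximations transfer in both directions with the same $n$, $M$ and error. Membership functions are pushed forward by $\xi$ in one direction and composed with $\xi$ in the other.

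Let $m\ge3$ and $d=m-1$. We write $\mathbb R^m=\mathbb R\oplus\mathbb R^d$, let $\mathbf 1$ be the first coordinate, and put $\hat s=(1,s)$.

### 4.1 A probability clock with random ticks

Let $G=SO(d)$, with Haar probability measure $h$. Fix a unit vector $e\in\mathbb R^d$ and an integer $t\ge2$. The clock has a hand $s$ in the unit ball, and at each time it does one of two things.

- With probability $1-1/t$ it *ticks*. It emits a Haar-distributed $g\in G$ and moves the hand to $gs$.
- With probability $1/t$ it is *read*. It emits $b=\pm1$ with probability $(1+b\langle e,s\rangle)/2$ and resets the hand to $e$.

This is the $m$-dimensional OOM

$$\tau_g=\Big(1-\frac1t\Big)(1\oplus g),\qquad \tau_b(y,s)=\frac{y+b\langle e,s\rangle}{2t}\,\hat e,\qquad w_0=(1,e/t). \tag{8}$$

Its operators integrate to $w_0\mathbf 1$, so the process is stationary and 1-dependent. Put

$$D=\dim G=\frac{(m-1)(m-2)}2,\qquad\theta=\frac{\max(m-5,0)}2,\qquad \beta(t,M)=\frac{t^{D/2}}{\min\big(M,\,t^{(m-2)/2}\big)^{\theta}}.$$

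The function $\beta$ increases with $t$. For $m\ge5$ we have $\beta(t,\infty)=t^{m-2}$.

**Proposition 3** *Let $Y$ be the clock (8).*

1. *If a source has dimension at most $M\le\infty$ and $n\le c\,\beta(t,M)$ symbols, then for all membership functions and all $T$ its output satisfies*

$$\|P_T-Q_T\|\ge1-\exp\big(-c\lfloor T/3t\rfloor\big),\qquad \mathrm{KL}(P_T\|Q_T)\ge c\lfloor T/3t\rfloor.$$

2. *For every $\varepsilon$, inequality (7) can be achieved with a source of dimension at most $m$ and $n\le C\varepsilon^{-D/2}$.*

Take $\varepsilon$ of order $1/t$. Then the threshold in part 1 is attained up to a constant at both ends of the range of $M$. For bounded $M$ this follows from part 2. For $M=\infty$ it follows from part 2 if $m\le5$, and from Proposition 2(1) if $m\ge5$.

Counting extreme operators would not prove part 1. A round convex set can have much smaller polyhedral approximations once extra dimensions are allowed [1], and this carries over to nonnegative factorizations [11]. The proof uses the accumulation of errors over a long run of ticks. Galvão and Hardy [5] used a long sequence of planar rotations in a related way, to bound classical memory.

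The idea is as follows. To get the next reading right, the symbols must guide some unit vector through about $t$ ticks, with an error of order $\delta=t^{-1/2}$ per tick. One symbol can do this only for a small set of pairs (vector, rotation). If it serves many vectors, it must pin down the rotation accurately. For $m\ge5$, no symbol serves more than a fraction $C\delta^{2(m-2)}$ of the pairs. But a typical sequence of rotations has no approximate trajectory that spends half its time in a small set of pairs.

### 4.2 Keeping the dimension

If the source may not be larger than the process, there is a harder example. Its operators act as projective maps that send $m+1$ fixed points to freely variable points of a sphere. They form a family with $(m+1)(m-2)$ parameters, and a source must resolve each parameter to accuracy $\sqrt\varepsilon$.

**Proposition 4** *For every $m\ge3$ there is a stationary process of dimension $m$ with the following property. For every $\varepsilon$, a blended OOM of dimension at most $m$ with $\|P_3-Q_3\|\le\varepsilon$ has at least $c\,\varepsilon^{-(m+1)(m-2)/2}$ membership functions.*

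### 4.3 The worst case

**Corollary** *The bounds (4) and (5) hold. For $m\ge3$ and $m\le M\le\infty$,*

$$n_M(m,\varepsilon)\ge c\,\beta(1/\varepsilon,M). \tag{9}$$

*For every $m\ge3$, some stationary $m$-dimensional process is not the output of any source with finitely many symbols.*

Indeed, Proposition 3(1) with $T=3t$ gives a distance of at least some $\eta=\eta(m)>0$. With $t=\lfloor\eta/(4\varepsilon)\rfloor$ this exceeds $\varepsilon T$, which proves (9). If this $t$ is below 2, then (9) is trivial for small $c$. The lower bound in (4) is a special case. The lower bound in (5) is Proposition 4, and the upper bounds are Proposition 2. Finally, the process of Proposition 4 violates condition (c) of Proposition 1, and hence also condition (a).

## 5 Discussion

Blending is a real restriction from dimension 3 onward, but it is always possible approximately. The cost depends strongly on the size of the source. Extra dimensions do not help to make exact blending possible, yet they lower the exponent of approximation from $m^2/2-O(m)$ to at most $m-2$.

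For $m\ge5$, a semi-continuous HMM already attains the best worst-case order of $n$. For $m\ge6$, inequality (9) says more. Any scheme that always manages with $O(\varepsilon^{-(m-2)})$ membership functions needs, in the worst case, sources of dimension at least of order $\varepsilon^{-(m-2)/2}$. That is the size of the HMM in Proposition 2.

The exponent in (4) does not hinge on Definition 1. By (7) and Proposition 3, it is the same if $\varepsilon$ bounds the relative entropy rate. Likewise, for $m\ge5$ and any fixed total variation error in $(0,1)$, the worst-case number of membership functions at horizon $T$ has order $T^{m-2}$.

Three questions remain open. First, for $m=3$ and $m=4$ the exponent of $n_\infty$ is only confined to $[1/2,1]$ and $[3/2,2]$, respectively. Second, the two exponents in (5) differ by $m/2$. Third, the clock behind (4) depends on $\varepsilon$, and we have not determined the worst growth rate for a single fixed process with unrestricted sources.

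## 6 Appendix: Proofs

### 6.1 Proof of Proposition 1

The implication (c)⇒(b) is trivial, and (b)⇒(a) is formula (3).

**(a)⇒(d).** Put $\nu(x)=(\nu_a(x))_{a\in E}$. Let $U\subseteq\mathbb R^n\times\mathbb R^{m\times m}$ be the span of the pairs $(\int_J\nu,\tau_J)$, where $J$ ranges over the Borel sets. For all $(f_1,\sigma_1),\dots,(f_T,\sigma_T)\in U$,

$$\mathbf 1\,\sigma_T\cdots\sigma_1w_0=\sum_{a_1,\dots,a_T}P(a_1\dots a_T)\,f_1[a_1]\cdots f_T[a_T]. \tag{10}$$

For the spanning pairs this follows by integrating $p_T=q_T$ over a product set, and it extends by multilinearity.

The cone $\{(f,\sigma)\in U: f\ge0\}$ is polyhedral, hence finitely generated. It contains $(\nu(x),\tau_x)$ for almost every $x$. By (10), the second components of its generators satisfy (d).

**(d)⇒(c).** Suppose that $\tau_x=\sum_af_a(x)\sigma_a$, where the $\sigma_a$ satisfy (6) and the $f_a\ge0$ are integrable. Discard those $f_a$ that vanish almost everywhere, and put

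$$\nu_a=f_a\Big/\!\int f_a,\qquad\tau_a=\Big(\int f_a\Big)\sigma_a. \tag{11}$$

Then (2) holds and $\sum_a\tau_a=\tau_I$. So the $\tau_a$ form a valid discrete OOM on $\mathbb R^m$. If $Y$ is stationary, then $\tau_Iw_0=w_0$ by minimality, and this OOM is stationary too. It remains to find such a representation with linearly independent $f_a$.

Let $\mathcal P$ be the cone generated by the matrices in (d). Any matrices from $\mathcal P$ satisfy (6). The cone contains no line. For if $\pm\sigma\in\mathcal P$, then all numbers $\mathbf 1\tau_{J'_l}\cdots\tau_{J'_1}\,\sigma\,\tau_{J_k}\cdots\tau_{J_1}w_0$ vanish, and so $\sigma=0$. Consequently, in any representation of $\tau_x$ by finitely many fixed nonzero elements of $\mathcal P$, the nonnegative coefficients are $O(\|\tau_x\|)$ and thus integrable.

Partition $I$ according to the face of $\mathcal P$ whose relative interior contains $\tau_x$. We give each piece its own symbols. Functions from different pieces then have disjoint supports, so it suffices to treat one piece $J$ of positive measure, with face $F\ne\{0\}$.

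By the *span* of an integrable vector function on $J$ we mean the smallest subspace that contains almost all its values. This is also the span of its integrals over subsets of $J$. Let $Z$ be the span of $\tau$ on $J$, and let $\sigma_1,\dots,\sigma_k$ be nonzero generators of the polyhedral cone $F\cap Z$. For almost every $x\in J$, the matrix $\tau_x$ is interior to this cone within $Z$. Hence there is a measurable $f:J\to(0,\infty)^k$ with $\tau_x=\sum_af_a(x)\sigma_a$. Choose one whose span $V\subseteq\mathbb R^k$ has maximal dimension.

The map $\pi:u\mapsto\sum_au_a\sigma_a$ takes $V$ onto $Z$. Let $u\in\ker\pi$. Removing a subset $J_0$ of sufficiently small measure from $J$ leaves the span of $f$ unchanged, because finitely many independent integrals stay independent. Choose such a $J_0$, of positive measure, on which all $f_a$ are bounded away from zero. Add a small nonzero multiple of $u$ to $f$ on $J_0$. The new function is admissible, and its span contains both $V$ and $u$. By maximality, $u\in V$.

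Thus $V$ contains $\ker\pi$ and maps onto the range of $\pi$. So $V=\mathbb R^k$, which says that the $f_a$ are linearly independent. □

### 6.2 Proof of Proposition 2

We use the theorem of Bronshtein and Ivanov [2]. A convex body in $\mathbb R^k$ of diameter at most $R$ is within Hausdorff distance $\varepsilon$ of a polytope with $O_{k,R}(\varepsilon^{-(k-1)/2})$ vertices. Suppose that the body $W$ also contains a ball of radius $\rho$ about a point $o$. Rescaling about $o$ then gives a polytope $W'$ with $O_{k,R,\rho}(\varepsilon^{-(k-1)/2})$ vertices and

$$(1-\varepsilon)W+\varepsilon o\subseteq W'\subseteq W. \tag{12}$$

Take a minimal-dimensional OOM, and let $K$ be the closed convex cone generated by the vectors $\tau_{J_k}\cdots\tau_{J_1}w_0$ with $k\ge0$. Every $\tau_J$ preserves $K$, and hence so does almost every $\tau_x$. On $K$ we have $0\le\mathbf 1\tau_{J_k}\cdots\tau_{J_1}\le\mathbf 1$. By minimality, $K$ is therefore the cone over the compact convex set $W=\{w\in K:\mathbf 1w=1\}$, which has dimension $m-1$. By John's theorem [9], we can choose coordinates in which $W$ lies between the balls of radius $1$ and $m-1$ about $o=\hat0$ in its hyperplane.

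**Part 1.** Let $y_1,\dots,y_N$ be the vertices of $W'$ in (12), so that $N\le C\varepsilon^{-(m-2)/2}$. Put $\Delta=(1-\varepsilon)\,\mathrm{id}+\varepsilon\,o\mathbf 1$. This map takes $W$ into $W'$, so there are measurable $f_{ij}\ge0$ with

$$\Delta\tau_xy_i=\sum_jf_{ij}(x)\,y_j .$$

Applying $\mathbf 1$ and integrating shows that the numbers $\int f_{ij}$ form a stochastic matrix. Start this Markov chain with the weights of a convex representation of $\Delta w_0$ by the $y_i$. Let the transition $i\to j$ emit the symbol $(i,j)$, with membership function $f_{ij}/\int f_{ij}$. Transitions of probability zero are omitted. Since $\mathbf 1\Delta=\mathbf 1$, the output has the densities

$$q_T=\mathbf 1\,\tau_{x_T}\Delta\cdots\tau_{x_1}\Delta\,w_0 .$$

Expand each $\Delta$ into its two summands. All resulting terms are nonnegative, and one of them is $(1-\varepsilon)^Tp_T$. This proves (7).

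If $m\le2$, then $W$ is a point or a segment, and the same construction works with $\varepsilon=0$.

**Part 2.** Consider the closed convex set $\mathcal W=\{A: AK\subseteq K,\ \mathbf 1Ao=1\}$, which lies in an affine space of dimension $m^2-1$. For $A\in\mathcal W$ and a unit vector $s$, the two vectors $A(1,\pm s)$ lie in $K$, and their first coordinates add up to 2. Hence $\|A\|\le C$. The same argument shows that a map which preserves $K$ and has $\mathbf 1Ao=0$ is zero. Moreover, $\mathcal W$ contains a ball of radius $c$ about $o\mathbf 1$.

Apply (12) to $\mathcal W$. We obtain $n\le C\varepsilon^{-(m^2-2)/2}$ matrices $\sigma_a\in\mathcal W$ whose cone contains

$$\tau'_x=(1-\varepsilon)\,\tau_x+\varepsilon\,(\mathbf 1\tau_xo)\,o\mathbf 1$$

for almost every $x$. The $\sigma_a$ preserve $K$ and so satisfy (6), and $\mathbf 1\tau'_I=\mathbf 1$. By (11), the OOM $(\tau'_x),w_0$ is blended via at most $n$ membership functions. Expanding the product as before gives (7). □

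### 6.3 Proof of Proposition 3

The main step concerns a single run of ticks and the reading that ends it.

**Lemma** *For each $d\ge2$ there is $c_0>0$ with the following property. Let $P$ be the law on $G^r\times\{\pm1\}$ with density $\frac12(1+b\langle e,g_r\cdots g_1e\rangle)$. Let $\nu_1,\dots,\nu_n$ be probability measures on $G$. Let $(a_1,\dots,a_r,b)$ be a random element of $\{1,\dots,n\}^r\times\{\pm1\}$. Assume that for each $i$ the matrix of joint probabilities of $(a_1,\dots,a_{i-1})$ and $a_i$ has rank at most $M$. Given these variables, draw the $g_i$ independently from the $\nu_{a_i}$, and let $Q$ be the law of $(g_1,\dots,g_r,b)$.*

*If $n\le c_0\,\beta(r,M)$, then $\|P-Q\|\ge1/(16d)$.*

*Proof.* Assume that $\|P-Q\|<1/(16d)$. Put $\delta=r^{-1/2}$. Since $n\ge1$, a small $c_0$ ensures $r\ge4$. Let $S$ be the unit sphere of $\mathbb R^d$, with uniform probability measure $\omega$. For $V\subseteq S$, let $V^+$ be its closed $\delta$-neighborhood in $S$.

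We shall fix a large $L\ge1$, then a small $\zeta\in(0,1)$, and then $c_0$, all depending only on $d$. The constants $C$ may depend on $L$, but not on $\zeta$ or $c_0$.

**Step 1: the symbols guide a vector.** Let $\bar g_a=\int g\,d\nu_a(g)$. This matrix has operator norm at most 1. The function $b\langle e,g_r\cdots g_1e\rangle$ has mean $1/d$ under $P$, and so mean at least $1/(2d)$ under $Q$. Given the symbols and $b$, its mean is $b\langle e,\bar g_{a_r}\cdots\bar g_{a_1}e\rangle$. Therefore the event

$$\mathcal E=\{|\bar g_{a_r}\cdots\bar g_{a_1}e|\ge1/(4d)\}$$

has probability at least $1/(4d)$.

Define $v_0=e$, $\rho_i=|\bar g_{a_i}v_{i-1}|$ and $v_i=\bar g_{a_i}v_{i-1}/\rho_i$, with $v_i=e$ if $\rho_i=0$. The vector $v_i$ is a function of $a_1,\dots,a_i$. On $\mathcal E$ we have $\prod_i\rho_i\ge1/(4d)$, and hence

$$\sum_i(1-\rho_i^2)\le2\ln(4d),\qquad \mathbb E\Big[\sum_i|g_iv_{i-1}-v_i|^2\,\Big|\,a_1,\dots,a_r\Big]=\sum_i2(1-\rho_i)\le2\ln(4d). \tag{13}$$

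**Step 2: one symbol serves few pairs.** Fix a symbol $a$. Take a singular value decomposition $\bar g_ae_j=\lambda_jf_j$, with orthonormal bases $(e_j),(f_j)$ and $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$. Put $\ell_j=\max(\delta,(1-\lambda_j^2)^{1/2})$, so that $\delta\le\ell_1\le\dots\le\ell_d\le1$. Define

$$V_a=\{v\in S:1-|\bar g_av|^2\le L\delta^2\},\qquad \Gamma_a=\{g\in G:|ge_j-f_j|\le L\ell_j\text{ for all }j\},$$

$$\alpha_a=\prod_{j=2}^d\frac{\delta}{\ell_j}\in[\delta^{d-1},1].$$

Under $\nu_a$, the mean of $|ge_j-f_j|^2$ is $2(1-\lambda_j)\le2\ell_j^2$. Thus

$$\nu_a(\Gamma_a)\ge1-2d/L^2. \tag{14}$$

Every $v\in V_a^+$ satisfies $|\langle v,e_j\rangle|\le2\sqrt L\,\delta/\ell_j$ for all $j$. So the segments joining $0$ to $V_a^+$ lie in a box of volume $C\alpha_a$, and

$$\omega(V_a^+)\le C\alpha_a. \tag{15}$$

Suppose that $V_a$ is nonempty. Then $\ell_1\le\sqrt L\,\delta$. Under $h$, for $j<d$ and given $ge_1,\dots,ge_{j-1}$, the vector $ge_j$ is uniform on a unit sphere of dimension $d-j$. It follows that

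$$h(\Gamma_a)\le C\prod_{j=1}^d\ell_j^{\,d-j}\le C\delta^D\prod_{j=2}^d(\ell_j/\delta)^{d-j}\le C\delta^D\alpha_a^{-(d-2)/2}.$$

The last step is Chebyshev's sum inequality. The numbers $\ln(\ell_j/\delta)$ increase with $j$, while the exponents $d-j$ decrease and have average $(d-2)/2$ over $j=2,\dots,d$. Together with (15) this gives, for every symbol,

$$\omega(V_a^+)\,h(\Gamma_a)\le C\delta^D\alpha_a^{-(d-4)/2}\le C\delta^D\alpha_a^{-\theta}. \tag{16}$$

**Step 3: a source of small dimension cannot exploit many specialized symbols.** Call $a$ *narrow* if $\alpha_a<\zeta/M$, and *wide* otherwise. If $M=\infty$, all symbols are wide, and we put $U_i=\emptyset$ for all $i$.

Let $M<\infty$ and fix $i$. For each value $a$ that $a_i$ takes with positive probability, let $\mu_a$ be the law of $v_{i-1}$ given $a_i=a$. These measures span a space of dimension at most $M$. Choose among them a basis whose determinant has maximal absolute value. By Cramer's rule, every $\mu_a$ has coefficients in $[-1,1]$ in this basis. So all $\mu_a$ are dominated by the sum $\mu$ of the basis measures, which has mass at most $M$.

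Start with $U_i=\emptyset$. As long as some narrow $a$ has $\mu_a(V_a\setminus U_i)>1/L$, add $V_a$ to $U_i$. Each addition increases $\mu(U_i)$ by more than $1/L$, so there are at most $LM$ additions. By (15), we end with

$$\omega(U_i^+)\le C\zeta,\qquad \Pr\big(a_i\text{ is narrow and }v_{i-1}\in V_{a_i}\setminus U_i\big)\le1/L. \tag{17}$$

Now define compact subsets of $S\times G$ by

$$R_i=(U_i\times G)\cup\bigcup_{a\text{ wide}}(V_a\times\Gamma_a).$$

Define $R_i^+$ in the same way from $U_i^+$ and the $V_a^+$. A wide symbol has $\alpha_a\ge\zeta/\min(M,\delta^{-(d-1)})$. So (16), (17) and the hypothesis on $n$ give

$$(\omega\otimes h)(R_i^+)\le\gamma:=C\,(\zeta+c_0\zeta^{-\theta}). \tag{18}$$

**Step 4: an event that is fairly likely under $Q$.** Let $H$ be the set of all $(g_1,\dots,g_r)$ for which there are unit vectors $y_0=e,y_1,\dots,y_r$ with

$$\sum_i|g_iy_{i-1}-y_i|^2\le L,\qquad (y_{i-1},g_i)\in R_i\ \text{ for at least $r/2$ indices } i. \tag{19}$$

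The set $H$ is compact. Under $Q$, try $y_i=v_i$. By (13), the probability that $\mathcal E$ occurs and the first condition fails is at most $2\ln(4d)/L$.

If $(v_{i-1},g_i)\notin R_i$, then $v_{i-1}\notin V_{a_i}$, or $g_i\notin\Gamma_{a_i}$, or the event in (17) occurs. By (13), (14) and (17), the number of such indices, multiplied by the indicator of $\mathcal E$, has mean at most $r\,(2\ln(4d)+2d+1)/L$. Markov's inequality now shows that, for a sufficiently large $L=L(d)$,

$$Q(H)\ge1/(8d). \tag{20}$$

We fix this $L$.

**Step 5: the event is unlikely under $P$.** Under $P$, the $g_i$ are independent with law $h$. Introduce a noisy trajectory. Let $u_0=e$, and draw $u_i\in S$ with density

$$Z^{-1}\exp\big(-|g_iu_{i-1}-u_i|^2/\delta^2\big)$$

with respect to $\omega$. The normalizing constant satisfies $Z\le C\delta^{d-1}$. Let $\mathcal H$ be the event that $(u_{i-1},g_i)\in R_i^+$ for at least $r/2$ indices. We estimate its probability from both sides.

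Fix a sequence in $H$, with vectors $y_i$ as in (19). If $|u_i-y_i|\le\delta$ for all $i$, then $\mathcal H$ occurs. A cap of radius $\delta$ has measure at least $c\delta^{d-1}$. So this happens with conditional probability at least

$$\prod_{i=1}^r c\,\exp\Big(-\frac{(|g_iy_{i-1}-y_i|+2\delta)^2}{\delta^2}\Big)\ge c^r\exp(-2Lr-8r)\ge C^{-r}.$$

Hence $\Pr(\mathcal H)\ge C^{-r}P(H)$.

On the other hand, let $i\ge2$ and condition on all $g_j,u_j$ with $j\le i-2$. The vector $g_{i-1}u_{i-2}$ is then uniform on $S$. By rotational symmetry so is $u_{i-1}$, and therefore $(u_{i-1},g_i)$ has law $\omega\otimes h$. Consequently, for any $k$ indices $i\ge2$ of equal parity, the probability that $(u_{i-1},g_i)\in R_i^+$ for all of them is at most $\gamma^k$. Any set of at least $r/2$ indices contains at least $r/8$ such indices. For $\gamma\le1$, a union bound gives $\Pr(\mathcal H)\le2^r\gamma^{r/8}$.

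Together, the two estimates give $P(H)\le(2C\gamma^{1/8})^r$. By (18), we can choose first $\zeta$ and then $c_0$ so that $2C\gamma^{1/8}\le1/(16d)$. With (20) this yields $Q(H)-P(H)\ge1/(16d)$, contrary to our assumption. □

**Part 1 of the proposition.** Consider the first $3t$ observations, with the clock started from an arbitrary hand position in the unit ball. For $1\le i\le t$ and $2t<j\le3t$, let $F_{ij}$ be the event that observations $i$ and $j$ are readings and all observations between them are ticks. These events are disjoint. Under the clock their total probability is

$$\big(1-(1-1/t)^t\big)^2(1-1/t)^t\ge1/11 .$$

Given $F_{ij}$, the clock's observations $i+1,\dots,j$ have the law $P$ of the Lemma, with $r=j-i-1\ge t$.

Now condition the output of the source on $F_{ij}$, assuming that this event has positive probability. The law of the source is multiplied by a product of factors, each depending on a single symbol. At the ticks, each $\nu_a$ is replaced by its normalized restriction to $G$, and the observations remain independent given the symbols. The matrices in the Lemma arise from blocks of the Hankel matrix by scaling and adding rows and columns, so they have rank at most $M$. Since $\beta(r,M)\ge\beta(t,M)$, the Lemma applies whenever $n\le c_0\beta(t,M)$.

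For probability laws $P,Q$ and numbers $p,q\ge0$, the norm $\|pP-qQ\|_1$ is at least $|p-q|$. It is also at least $p\|P-Q\|_1-|p-q|$. Hence it is at least $p\|P-Q\|_1/2$. Summing over the $F_{ij}$ gives

$$\|P_{3t}-Q_{3t}\|\ge\eta_0:=1/(352\,d).$$

The affinity $\int\sqrt{p_{3t}\,q_{3t}}$ is therefore at most $(1-\eta_0^2)^{1/2}$.

This bound also holds conditionally on any observed past. The clock then continues from another hand position. The output continues with the same membership functions and a source of dimension at most $M$. Integrating out blocks of length $3t$, from the last to the first, we obtain

$$\int\sqrt{p_Tq_T}\le(1-\eta_0^2)^{\lfloor T/3t\rfloor/2}.$$

Both claims follow, because $1-\|P_T-Q_T\|\le\int\sqrt{p_Tq_T}$ and $\mathrm{KL}(P_T\|Q_T)\ge-2\ln\int\sqrt{p_Tq_T}$.

**Part 2 of the proposition.** Let $\mathcal N$ be a $\delta$-net of $G$ with at most $C\delta^{-D}$ points. Let $\varphi$ be a linear form of norm 1 on the linear span of $G$. It has Haar mean zero and does not vanish identically on $G$. By compactness, $\max_G\varphi\ge c$ uniformly in $\varphi$. The derivative of $\varphi$ along $G$ vanishes at a maximum, so $\max_{\mathcal N}\varphi\ge\max_G\varphi-C\delta^2$. If $\delta$ is a small multiple of $\sqrt\varepsilon$, it follows that $(1-\varepsilon)G\subseteq\operatorname{conv}\mathcal N$.

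In (8), replace $1\oplus g$ by

$$1\oplus(1-\varepsilon)g=(1-\varepsilon)(1\oplus g)+\varepsilon\,\hat0\,\mathbf 1 .$$

This is a convex combination of the matrices $1\oplus g'$ with $g'\in\mathcal N$. All matrices involved preserve the cone over the unit ball. By (11), the new OOM is blended via at most $|\mathcal N|+2$ membership functions, and (7) follows as in Section 6.2. □

### 6.4 Proof of Proposition 4

**The process.** Choose unit vectors $o_0,\dots,o_m\in\mathbb R^d$, no two of them antipodal, such that any $m$ of the $\hat o_i$ are linearly independent. Choose $\kappa\in(1,2)$ with $1+\kappa\langle o_i,o_j\rangle>0$ for all $i,j$, and put $z_i=(1,-\kappa o_i)$. Let $K_0$ be the cone generated by the $\hat s$ with $|s|\le1$. Let $K$ be the convex cone generated by $K_0$ and the $z_i$.

Let $O_i$ be the closed spherical cap of radius $\rho$ about $o_i$, and let $O$ be the union of the caps of radius $2\rho$. For $u\in O$ put $\phi_u(y,s)=y-\langle u,s\rangle$. If $\rho$ is small, then $0\le\phi_u\le3\cdot\mathbf 1$ on $K$.

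Let $x=(v_0,\dots,v_m)\in O_0\times\dots\times O_m$. For small $\rho$, each of the families $(z_i)$ and $(\hat v_i)$ satisfies exactly one linear relation up to scale, and all its coefficients are nonzero. Hence the matrices $A$ with

$$Az_i\in\mathbb R\,\hat v_i\qquad(i=0,\dots,m) \tag{21}$$

form a line, which depends continuously on $x$. At $x=(o_0,\dots,o_m)$ this line is spanned by $1\oplus(-\kappa^{-1}\mathrm{id})$. That matrix sends $z_i$ to $\hat o_i$, and it sends $K_0\setminus\{0\}$ into the interior of $K_0$.

Let $A_x$ be the solution of (21) with $\mathbf 1A_x\hat0=1$. By continuity, we can fix $\rho$ so small that for all $x$

$$A_xK\subseteq K_0,\qquad\tfrac12\,\mathbf 1\le\mathbf 1A_x\le2\cdot\mathbf 1\ \text{ on }K.$$

The process has three kinds of observations: points $x$, points $u\in O$, and indices $i\in\{0,\dots,m\}$. For $x$ and $u$ the reference measures are the uniform probability measures, written $dx$ and $du$. The operators are

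$$\tau_x=\tfrac18A_x,\qquad\tau_u=\tfrac18\,\hat0\,\phi_u,\qquad\tau_i=\frac{z_i\,\psi}{m+1},\qquad\text{where }\ \psi=\mathbf 1-\tfrac18\int\mathbf 1A_x\,dx-\tfrac18\int\phi_u\,du .$$

On $K$ we have $\psi\ge\frac38\mathbf 1$. So all operators preserve $K$, and their total preserves $\mathbf 1$. The total therefore has a fixed point $w_0\in K$ with $\mathbf 1w_0=1$. This defines a stationary process.

Up to positive constant factors, the words $(i,u)$ and $(i,x,u)$ have the densities $\phi_uz_i$ and $\phi_uA_xz_i$. The $z_i$ span $\mathbb R^m$ and the $\phi_u$ span its dual, so the dimension is exactly $m$.

**Aligning a model with the process.** Consider a blended OOM of dimension at most $m$ with $\|P_3-Q_3\|\le\varepsilon$. We may assume that $\varepsilon$ is small. Divide its densities for the two kinds of words by the same constant factors. They then take the form $\phi'_uz'_i$ and $\phi'_uA'_xz'_i$, where

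$$A'_x=\sum_{a=1}^n\nu_a(x)\,\sigma_a,\qquad \phi'_u\,\sigma_a\,z'_i\ge0\quad\text{for all }u,a,i. \tag{22}$$

Here the $\sigma_a$ are positive multiples of the discrete operators. The inequality holds because its left side is a nonnegative combination of probabilities of the source.

Choose $m$ subsets of $O$ such that the integrals of $\phi_u$ over them are the rows of an invertible matrix $\Phi$. Let $Z$ have the columns $z_1,\dots,z_m$. Define $\Phi'$ and $Z'$ in the same way for the model. Then $\Phi'Z'=\Phi Z+O(\varepsilon)$ is invertible. So the model has dimension $m$, and we can change its basis to make $Z'=Z$.

The words $(i,u)$ with $i\ge1$ now give the first estimate below, and with it $\Phi'=\Phi+O(\varepsilon)$. The words $(0,u)$ and $(i,x,u)$ then give the other two:

$$\int\|\phi'_u-\phi_u\|\,du\le C\varepsilon,\qquad|z'_0-z_0|\le C\varepsilon,\qquad\int\|A'_x-A_x\|\,dx\le C\varepsilon. \tag{23}$$

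**Counting the operators.** Put $\delta=\sqrt\varepsilon$. Let $\mathcal R$ consist of the identity and of one rotation by the angle $\delta$ in each coordinate plane of $\mathbb R^d$. For uniform $x$ and $R\in\mathcal R$, the vector $Rv_i$ lies in $O$ and has a bounded density there. By (23) and Markov's inequality, there is a set of $x$ of measure at least $1/2$ on which

$$\|A'_x-A_x\|\le C\varepsilon,\qquad\|\phi'_{Rv_i}-\phi_{Rv_i}\|\le C\varepsilon\quad\text{for all } i \text{ and all }R\in\mathcal R. \tag{24}$$

Fix such an $x$, and consider the linear form $\Lambda(A)=\sum_{i,R}\phi'_{Rv_i}Az'_i$ on matrices. The number $\phi_{Rv_i}A_xz_i$ is a bounded multiple of $1-\langle Rv_i,v_i\rangle=O(\delta^2)$. Hence $\Lambda(A'_x)\le C\varepsilon$. On the other hand, $\sum_a\nu_a(x)\|\sigma_a\|\ge\|A'_x\|\ge c$. So there is a symbol $a$ with $\sigma_a\ne0$ for which $\sigma=\sigma_a/\|\sigma_a\|$ satisfies $\Lambda(\sigma)\le C\varepsilon$.

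By (22), every term of $\Lambda(\sigma)$ is nonnegative, and so every term is $O(\varepsilon)$. Write $\sigma z_i=(y_i,s_i)$. With (23) and (24) we obtain

$$y_i-\langle Rv_i,s_i\rangle=O(\delta^2)\qquad\text{for all } i \text{ and all }R\in\mathcal R .$$

Compare the equation for the identity with the equation for the rotation in the $(j,k)$-plane. This gives $v_i[j]\,s_i[k]-v_i[k]\,s_i[j]=O(\delta)$. So the component of $s_i$ orthogonal to $v_i$ is $O(\delta)$, and

$$\sigma z_i=y_i\,\hat v_i+O(\delta)\qquad(i=0,\dots,m).$$

Thus $\sigma$ solves the linear system (21) up to $O(\delta)$. This system has constant rank and depends continuously on $x$, which ranges over a compact set. Therefore $\sigma=\pm A_x/\|A_x\|+O(\delta)$. In particular $|y_i|\ge c$, and $v_i=s_i/y_i+O(\delta)$ for all $i$.

The vectors $s_i/y_i$ depend only on the symbol $a$. Each symbol can therefore account for a set of $x$ of measure at most $C\delta^{(m+1)(d-1)}$. Together these sets have measure at least $1/2$, so $n\ge c\,\varepsilon^{-(m+1)(m-2)/2}$. □
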